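\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hZ}{\widehat Z}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Approximate equilibria of Bermudan Dynkin games under convex risk measures:\\ $N$ agents and unordered pay-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textit{Abstract:} We consider a non-zero-sum Dynkin game in which finitely many agents may stop at a sequence of Bermudan dates. The pay-offs are bounded and otherwise arbitrary. Each agent uses a dynamic convex risk measure of his or her own, which is required to be dominated and continuous over one period only. Over the whole horizon the priors may be mutually singular. For every filtration generated by a sequence of observations in Polish spaces, and every $\eps>0$, we prove that the game has an $\eps$-Nash equilibrium in independently randomised stopping strategies.

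\section{Introduction}

Stopping games with linear evaluations go back to Dynkin \cite{Dynkin}. Equilibria in pure strategies are known under order conditions, which make each agent prefer that someone else stops (cf., e.g., \cite{HZ}, \cite{HHM}). Without such conditions one needs randomisation and an error $\eps$. In discrete time, the zero-sum case was solved in \cite{RSV} and the two-player case by Shmaya and Solan \cite{SS}. The multi-player case saw major progress in 2026. Simon, Solan and Tomkowicz \cite{SST} treated three players, and any number of players when the filtration is conditionally atomless. Otte and Moustakas treated constant pay-offs (see the account in \cite{Cardozo}), and \cite{Blackwell} treats countable game trees.

The non-zero-sum results for \emph{non-linear} evaluations in \cite{GQ}, \cite{KK} and \cite{GQY} concern two agents with ordered pay-offs. Our starting point is the paper of Grigorova, Quenez and Yuan \cite{GQY}. They obtain an exact pure equilibrium in Bermudan strategies for general time-consistent evaluations. They assume the order condition, a semicontinuity condition on the pay-offs at the horizon, and one reference probability under which the evaluations have continuity properties up to the horizon.

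Here we remove these three assumptions, and allow any number of agents, for evaluations given by dynamic convex risk measures. Theorem \ref{thm} states that every such game with bounded pay-offs has an $\eps$-equilibrium in randomised strategies. We assume that the observations take values in Polish spaces and that each one-period evaluation is dominated and continuous from below. No Markov, support or atomlessness condition is imposed. Since \cite{GQY} does not assume concavity or translation invariance, neither result contains the other.

The reductions in \cite{SS} and \cite{SST} wait until the tail of the pay-off process is almost known. Under persistent ambiguity this never happens (Remark \ref{rem:ex}), and an event which is negligible for one agent may be certain for another. We replace these reductions by an iteration which shrinks, uniformly over all histories, the difference between an agent's pay-off and best-reply pay-off. If the iteration were blocked, it would be blocked under one prior of one agent. We rule this out by a topological argument when the prior charges single trajectories, and by a lottery argument otherwise.

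Several ideas come from the linear theory. Letting one agent stop with small probability goes back to \cite{SV}. Public lotteries are used in \cite{SolSol}, and are extracted from the filtration in \cite{SST}. Our iterated lower values are related to those of \cite{Flesch}. The idea of following one-stage equilibria by degree through connected components of level sets is due to Otte, as presented in \cite{Cardozo}. Proposition \ref{prop:thin} adapts it to non-stationary, non-linear dynamics.

Section \ref{sec:frame} describes the dates and the evaluations. Section \ref{sec:game} states and proves the theorem. Basic properties of the evaluations are proved in the Appendix.

\section{The framework}\label{sec:frame}

Let $0=\theta_0<\theta_1<\cdots$ be Bermudan dates, that is, stopping times increasing to a horizon $T\in(0,\infty]$. Only the information $\G_k=\mathcal F_{\theta_k}$ at these dates matters, and we write $k$ for $\theta_k$. We work on the space of observations $\Omega=\prod_{k\ge0}\Omega_k$, where each $\Omega_k$ is Polish and $\G_k=\sigma(\omega_0,\dots,\omega_k)$. In a Brownian model, $\omega_k$ is the piece of path between $\theta_{k-1}$ and $\theta_k$.

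Let $P$ be a probability on $\Omega$. Relations between $\G_k$-measurable objects, $k$ finite, are understood $P$-almost surely. Functions of the whole path are defined everywhere and are \emph{not} identified modulo $P$.

An \emph{evaluation} is a sequence of operators $\rho_k:L^\infty(\G_{k+1})\to L^\infty(\G_k)$ with the following properties.
\begin{itemize}
\item[(i)] \emph{(monotonicity)} $\rho_k[Y]\le\rho_k[Y']$ if $Y\le Y'$.
\item[(ii)] \emph{(translation invariance)} $\rho_k[0]=0$, and $\rho_k[Y+Y']=\rho_k[Y]+Y'$ for $Y'\in L^\infty(\G_k)$.
\item[(iii)] \emph{(concavity)} $\rho_k[tY+(1-t)Y']\ge t\rho_k[Y]+(1-t)\rho_k[Y']$ for $\G_k$-measurable $t\in[0,1]$.
\item[(iv)] \emph{(continuity from below)} $\rho_k[Y_n]\uparrow\rho_k[Y]$ if $Y_n\uparrow Y$ in $L^\infty(\G_{k+1})$, the convergence being almost sure.
\end{itemize}
Thus $-\rho_k$ is a conditional convex risk measure. It is also continuous from above, because $2\rho_k[Y]\ge\rho_k[Y_n]+\rho_k[2Y-Y_n]$. The representation theorem of \cite{DS} therefore gives
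\[
\rho_k[Y]=\essinf_{(D,c)\in\mathcal D_k}\big(\E[DY\mid\G_k]+c\big).
\]
Here $\mathcal D_k$ consists of all pairs such that $D\ge0$ is $\G_{k+1}$-measurable, $\E[D\mid\G_k]=1$, the penalty $c\ge0$ is finite and $\G_k$-measurable, and $\E[D\,\cdot\mid\G_k]+c\ge\rho_k$.

A \emph{model} is a sequence $M=(D_m,c_m)_m$ with $(D_m,c_m)\in\mathcal D_m$. We write $\E^M_k$ for the expectation given $\omega_0,\dots,\omega_k$ when the later coordinates are drawn successively with densities $D_m$ relative to the transition kernels of $P$. For bounded Borel $Y$ we extend $\rho_k$ by
\begin{equation}\label{eq:ext}
\rho_k[Y]=\essinf_M\E^M_k\Big[Y+\sum_{m\ge k}c_m\Big].
\end{equation}
A \emph{prior} is a probability of the form $Q(A)=\E[\E_k^M[\one_A]\mid H]$, with $H\in\G_k$ and $P(H)>0$, such that $\E^Q\sum_{m\ge k}c_m<\infty$. It is absolutely continuous with respect to $P$ on each $\G_n$. A set is \emph{polar} if it is null for all priors. The \emph{influence} of an event $A$ at date $k$ is
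\[
\iota_k(A)=\esssup\big\{|\rho_k[Y]-\rho_k[Y']|:\ 0\le Y,Y'\le1,\ Y=Y'\text{ outside }A\big\}.
\]

\begin{lemma}\label{lem:rho}
\begin{itemize}
\item[(a)] The operators \eqref{eq:ext} extend the given ones, satisfy (i)--(iii) and $\rho_k=\rho_k\circ\rho_{k+1}$, and are local: if $Y=Y'$ on $H\in\G_k$, then $\rho_k[Y]=\rho_k[Y']$ on $H$.
\item[(b)] Let $\tau\ge k$ be a stopping time and let $f$ be bounded and adapted, with $f_m\le\rho_m[f_{m+1}]$ on $\{k\le m<\tau\}$. Suppose that $Y\ge\liminf_nf_{n\wedge\tau}$ outside a polar set. Then $\rho_m[Y]\ge f_m$ on $\{k\le m\le\tau\}$.
\item[(c)] $\iota_k(A)\le(1-\rho_k[-t\one_A])/t$ for every $t\ge1$.
\item[(d)] If events $K_n\in\G_n$ decrease to $K_\infty$ and $t\ge0$, then $\rho_k[-t\one_{K_n}]\uparrow\rho_k[-t\one_{K_\infty}]$.
\end{itemize}
\end{lemma}

\begin{remark}\label{rem:ex}
The framework contains linear and entropic evaluations. It contains $g$-expectations with a concave Lipschitz driver $g(t,z)$, $g(t,0)=0$, when each $\theta_k$ is bounded. If the $\Omega_k$ are finite, (iv) is automatic, so all rectangular sets of priors \cite{ES} are allowed. L\'evy's zero-one law can then fail completely. Suppose that each toss of a coin may have any success probability in $[1/3,2/3]$, and let $A$ be the event that the frequency of successes tends to $1/3$. Then $\rho_k[\one_A]=\rho_k[\one_{A^c}]=0$ for every $k$.
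\end{remark}

\section{The game problem}\label{sec:game}

The set of agents is $I=\{1,\dots,N\}$. Agent $i$ has an evaluation $\rho^i$, and we speak accordingly of $i$-priors and $i$-polar sets. If the first stop occurs at date $k$ and $S\ne\emptyset$ is the set of agents who stop then, agent $i$ receives $X^{i,S}_k$. If nobody ever stops, agent $i$ receives $\xi^i$. Our only assumption on the pay-offs is:
\begin{itemize}
\item[(A)] The processes $X^{i,S}$ are adapted, the $\xi^i$ are Borel, and all are uniformly bounded.
\end{itemize}
A \emph{strategy} $x^i$ is an adapted process with values in $[0,1]$. At date $k$, agent $i$ stops with probability $x^i_k$, using a private coin. The coins are independent and carry no ambiguity. Start the game at date $k$ with the profile $x=(x^i)_{i\in I}$. Let $\nu\le\infty$ be its final date and $X^i$ the realised pay-off of agent $i$. The assessment of agent $i$ is
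\[
J^i_k(x)=\essinf_M\E^M_k\Big[X^i+\sum_{k\le m<\nu}c_m\Big],
\]
where $M$ ranges over the models of agent $i$ and the expectation also integrates the coins. For pure strategies this is $\rho^i_k[X^i]$. For a coherent risk measure it is the worst-case expected pay-off.

\begin{definition}
A profile $x$ is an $\eps$-Nash equilibrium if $J^i_0(x',x^{-i})\le J^i_0(x)+\eps$ for every agent $i$ and every strategy $x'$.
\end{definition}

\begin{theorem}\label{thm}
In the framework of Section \ref{sec:frame}, suppose that $\rho^1,\dots,\rho^N$ satisfy (i)--(iv) and that (A) holds. Then the game has an $\eps$-Nash equilibrium for every $\eps>0$.
\end{theorem}

\begin{remark}
Pure strategies do not suffice, since one date can encode matching pennies. One cannot take $\eps=0$, even for one agent: take $X_k=k/(k+1)$ and $\xi=0$. One cannot ask for subgame perfection either, by the linear five-player example of \cite{Cardozo}. We do not know whether concavity can be dropped.
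\end{remark}

After an affine change of units, applied also to the evaluations, all pay-offs lie in $[0,1]$. We fix $\eta\in(0,1)$ and set
\[
\delta=\eta/8,\qquad a^i_k=X^{i,\{i\}}_k .
\]
Operators and inequalities act on vectors coordinate by coordinate.

\subsection{Supported vectors}

\begin{definition}
For $C\subset I$ and $h\ge0$, let $Z^C_k(h)$ be the set of $\G_k$-measurable $u\in[0,1]^N$ with the following property. For every $\eps>0$ there is a profile $x$ such that, for all $i\in C$ and all strategies $x'$,
\begin{equation}\label{eq:Z}
J^i_k(x)\ge u^i-\eta-h-\eps,\qquad J^i_k(x',x^{-i})\le u^i+\eta+\eps .
\end{equation}
We write $Z_k(h)=Z^I_k(h)$. We say that $u\in Z^C_k(h)$ on $H\in\G_k$ if \eqref{eq:Z} is required only on $H$.
\end{definition}

These sets are stable under pasting along countable $\G_k$-partitions. Consequently they are closed under almost sure convergence. For $h\ge1$ the first inequality is void, so the sets contain $(1,\dots,1)$ and are stable under increasing coordinates. We shall prove that $Z_0(h)\ne\emptyset$ for every $h>0$.

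Consider the one-stage game at date $k$ which pays $w\in[0,1]^N$ if nobody stops. For stopping probabilities $p\in[0,1]^N$ put $q(p)=1-\prod_j(1-p^j)$. Let $U^i(p)$ and $W^i(p,w)$ be the expected pay-offs of agent $i$ from stopping and from waiting against $p^{-i}$. As in Lemma \ref{lem:rho}(a) (see the Appendix),
\begin{equation}\label{eq:dpp}
J^i_k(x)=x^i_k\,U^i(x_k)+(1-x^i_k)\,W^i\big(x_k,\rho_k[J_{k+1}(x)]\big).
\end{equation}
We call $(p,v)\in[0,1]^{2N}$ a \emph{solution for $C$ at $w$} if, for each $i\in C$,
\begin{align*}
&W^i(p,w)\le v^i,\quad\text{with equality if }p^i<1;\\
&U^i(p)\le v^i+\eta,\quad\text{and }U^i(p)\ge v^i-\eta\text{ if }p^i>0 .
\end{align*}
For $C=I$ we simply say \emph{solution}. A Nash equilibrium together with its pay-off is a solution. The pair $(0,w)$ is a solution for $C$ if $w^i\ge a^i_k-\eta$ for $i\in C$. Since $|U^i(p)-a^i_k|\le q(p)$ and $|W^i(p,w)-w^i|\le q(p)$, we also have the following facts.
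\begin{itemize}
\item[(S1)] Suppose that $w\ge a_k-\eta/2$ and $w^j\le a^j_k+\eta/2$. Let agent $j$ alone stop, with a probability $t\in[0,\delta]$. Then $(p,W(p,w))$ is a solution. Its value is within $t$ of $w$ and has $j$-th coordinate $w^j$.
\item[(S2)] Let $p$ be a Nash equilibrium at $w$ with pay-off $v$ and $q(p)\le\delta$. Then $w\ge a_k-\eta/4$. If $p^j>0$, then $w^j\le a^j_k+\eta/4$ and $v^j\le a^j_k+\delta$. The pairs $(tp,W(tp,w))$, $t\in[0,1]$, are solutions whose values join $w$ to $v$.
\item[(S3)] If $w^j\le a^j_k+\eta/2$ for some $j$, there is a solution with $q(p)\ge\delta$. Indeed, either (S1) applies, or (S2) shows that every Nash equilibrium has $q(p)>\delta$.
\end{itemize}
For random $w$, these solutions can be selected measurably.

\begin{lemma}[One step]\label{lem:step}
Let $u\in Z^C_{k+1}(h)$ and let $(p,v)$ be a $\G_k$-measurable solution for $C$ at $\rho_k[u]$. Then $v\in Z^C_k(h)$, and $v\in Z^C_k((1-\delta)h)$ on $\{q(p)\ge\delta\}$.
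\end{lemma}

\begin{proof}
Play $p$, and then a profile satisfying \eqref{eq:Z} for $u$. By \eqref{eq:dpp}, a deviation by $i\in C$ yields at most $v^i+\eta+\eps$. The profile itself yields at least
\[
v^i-p^i\eta-(1-q(p))(\eta+h+\eps)\ge v^i-\eta-(1-q(p))h-\eps,
\]
because $p^i\le q(p)$.
\end{proof}

\begin{lemma}[Waiting]\label{lem:wait}
Let $\tau\ge k$ be a stopping time and let $Y:\Omega\to[0,1]^N$ be Borel. Suppose that $Y\in Z_m(h)$ on $\{\tau=m\}$ for each finite $m$, that $\xi\le Y\le\xi+h$ on $\{\tau=\infty\}$, and that $\rho_m[Y]\ge a_m-\eta$ on $\{k\le m<\tau\}$. Then $\rho_k[Y]\in Z_k(h)$.
\end{lemma}

\begin{proof}
Let nobody stop before $\tau$, and then use profiles satisfying \eqref{eq:Z} for $Y$. Call the resulting profile $x$. With $J_\infty=\xi$, conditioning at $\tau$ gives
\begin{equation}\label{eq:low}
J^i_k(x)\ge\rho^i_k[J^i_\tau(x)]\ge\rho^i_k[Y^i]-\eta-h-\eps .
\end{equation}
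Fix a deviation $x'$ of agent $i$. Take a model which is $\eps$-optimal for $\rho^i_k[Y^i]$. From $\tau$ on, replace it by a model which is $\eps$-optimal for $J^i_\tau(x',x^{-i})$. For the resulting model $M$ put
\[
V_m=\E^M_m\Big[Y^i+\sum_{m\le l<\tau}c_l\Big].
\]
Then $V_k\le\rho^i_k[Y^i]+\eps$, and $V_m\ge\rho^i_m[Y^i]\ge a^i_m-\eta$ before $\tau$. Stopping at $m<\tau$ thus pays at most $V_m+\eta$, and reaching $\tau$ is worth at most $Y^i+\eta+2\eps$. By the tower property, $J^i_k(x',x^{-i})\le V_k+\eta+2\eps$. As $\eps$ is arbitrary, the lemma follows.
\end{proof}

By locality, both lemmas can be applied on events of $\G_k$.

\medskip\noindent
\textbf{Standing hypothesis.} Until the proof of Theorem \ref{thm}, we fix $g\in(0,1]$ such that $Z_k(g)\ne\emptyset$ for all $k$. Our aim is to replace $g$ by $(1-\delta)g$.

\medskip
Choose an integer $L\ge1$ such that the numbers $h_\ell=g(1-\delta)^{\ell-L}$ satisfy $h_0\ge1$. We refer to $\ell$ as the \emph{level}. Let $B_k\in\G_k$ be the complement of the largest event on which $Z_k(h_{L+1})$ is non-empty. By (S3) and Lemma \ref{lem:step}, for every $u\in Z_{k+1}(g)$,
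\begin{equation}\label{eq:dead}
\rho_k[u]\ge a_k\quad\text{and}\quad\rho_k[u]\in Z_k(g)\qquad\text{on }B_k .
\end{equation}
Hence we can fix $\bar u_k\in Z_k(g)$ with $\bar u_k\ge a_k$ on $B_k$ and $\bar u_k\in Z_k(h_{L+1})$ on $B_k^c$. Define
\[
\alpha^i_k=\essinf\{u^i:\ u\in Z_k(g),\ u\ge a_k\text{ on }B_k\},\qquad
\beta^i_k=\essinf\{u^i:\ u\in Z_k(1)\}.
\]
By pasting and closedness, each infimum is attained. Together with \eqref{eq:dead}, this gives
\begin{equation}\label{eq:alpha}
\alpha_k\le\bar u_k,\qquad\text{and}\qquad a_k\le\alpha_k\le\rho_k[\alpha_{k+1}]\quad\text{on }B_k .
\end{equation}

\subsection{Corridors}

Let $Q$ be a prior of some agent. A \emph{corridor} is a decreasing sequence $K=(K_k)_{k\ge k_0}$ with $K_k\in\G_k$ and $K_k\subset B_k$, whose intersection $K_\infty$ has positive $Q$-probability. A \emph{sub-corridor} is a corridor $K'$, possibly starting later, with $K'_k\subset K_k$.

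Events $F_k\in\G_k$ are \emph{frequent} if they occur infinitely often on a subset of $K_\infty$ of positive $Q$-probability. They are \emph{regular} if for each $k$ there is $n>k$ with $K_n\subset F_{k+1}\cup\dots\cup F_n$. Regularity passes to sub-corridors. We use two ways of shrinking a corridor.
\begin{itemize}
\item[(K1)] A Borel set $A\subset K_\infty$ with $Q(A)>0$ contains a compact set $F$ with $Q(F)>0$. Let $K'_k$ be the set of points which agree up to date $k$ with a point of $F$. These \emph{cylinders of $F$} form a sub-corridor with $K'_\infty=F$. If events $F_k\in\G_k$ contain $A$ for $k\ge k_1$, then they contain $K'_k$ for $k\ge k_1$.
\item[(K2)] Frequent events are regular on some sub-corridor. Indeed, let $A\subset K_\infty$ be the set where they occur infinitely often. Choose $n_0<n_1<\cdots$ so that $F^r=\bigcup_{n_r<k\le n_{r+1}}F_k$ satisfies $Q(A\setminus F^r)\le2^{-r-2}Q(A)$. Then take $K'_m=K_m\cap\bigcap_{r:\,n_{r+1}\le m}F^r$.
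\end{itemize}
Put $\psi^j_k(K)=\rho^j_k[\one_{K_\infty^c}]$. If $0\le Y\le1$, and $Y\le r$ on $K_\infty$ for a constant $r\ge0$, then
\begin{equation}\label{eq:cap}
\rho^j_k[Y]\le r+\psi^j_k(K).
\end{equation}

The next lemma splits the agents into two groups. For the first group, upper bounds inside the corridor can be carried backwards in time by \eqref{eq:cap}. For the second, the distant part of the corridor is irrelevant.

\begin{lemma}\label{lem:class}
Let $Q$ be an $i$-prior. Every corridor has a sub-corridor $K$ for which there is a set $C\subset I$, with $i\in C$, such that:
\begin{itemize}
\item[(a)] For $j\in C$ and every sub-corridor $K'$ of $K$, we have $\psi^j_k(K')\to0$ $Q$-a.s.\ on $K'_\infty$. Moreover, $\alpha^j_k$ converges $Q$-a.s.\ on $K_\infty$.
\item[(b)] For $j\notin C$, the set $K_\infty$ is $j$-polar, and $\|\iota^j_k(K_n)\|_\infty\to0$ as $n\to\infty$, for each $k$.
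\end{itemize}
These properties pass to sub-corridors.
\end{lemma}

\begin{proof}
The last assertion is clear, so we can treat the agents one at a time. If the first property in (a) holds for $j$, put $j$ in $C$. Otherwise there are a sub-corridor $K$ and $\vartheta\in(0,1)$ such that the events $\{\psi^j_k(K)>\vartheta\}$ are frequent. By Lemma \ref{lem:rho}(d) and the construction in (K2), there are dates $n_0<n_1<\cdots$ and a sub-corridor $K'$ such that, on $K'_{n_{r+1}}$,
\[
\rho^j_k[\one_{K^c_{n_{r+1}}}]>\vartheta\quad\text{for some }k\in[n_r,n_{r+1}).
\]
Put $\varphi(t)=t-\vartheta\min(t,1)$ for $t\ge0$. At such a date $k$, concavity and monotonicity give $\rho^j_k[-t\one_{K'_{n_{r+1}}}]\ge-\varphi(t)$. Conditioning at the first such date, or at $n_{r+1}$ if there is none, we get
\[
\rho^j_{n_r}[-t\one_{K'_{n_{r+1}}}]\ge-\varphi(t)\one_{K'_{n_r}} .
\]
The iterates of $\varphi$ tend to $0$. Hence $\rho^j_k[-t\one_{K'_n}]\to0$ in $L^\infty$ for all $k$ and $t$, and Lemma \ref{lem:rho}(c) gives the claim on influences. For a $j$-prior $Q'$ it also follows that $tQ'(K'_\infty)$ is at most the expected penalty of $Q'$, for every $t$. So $K'_\infty$ is $j$-polar, and (b) holds on $K'$. Since $Q(K'_\infty)>0$, this case cannot occur for $j=i$.

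Finally, let $j\in C$ and suppose that $\liminf\alpha^j_k<r<\limsup\alpha^j_k$ on a subset of $K_\infty$ of positive probability. Take a sub-corridor $K'$ with $K'_\infty$ inside this set, on which the events $\{\alpha^j_k<r\}$ are regular. Let $\sigma$ be the first date after $k$ at which one of them occurs or $K'$ is left. On $K'_k$, \eqref{eq:alpha} and \eqref{eq:cap} give $\alpha^j_k\le\rho^j_k[\alpha^j_\sigma]\le r+\psi^j_k(K')$. Letting $k\to\infty$ gives a contradiction.
\end{proof}

\subsection{Thin sets}

A Borel set is \emph{thin} if, for some $k$, its points are determined by their coordinates $\omega_0,\dots,\omega_k$. Define
\[
\Pi^i=\{B_k\text{ occurs for all large }k\}\cap\Big\{\liminf_k\beta^i_k<\limsup_ka^i_k+\eta/4\Big\}.
\]

\begin{proposition}\label{prop:thin}
Every thin subset of $\Pi^i$ is $i$-polar.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to one trajectory.} Suppose that an $i$-prior $Q$ charges a thin subset of $\Pi^i$. By (K1), there is a compact thin set $F\subset\Pi^i$ whose cylinders $(K_k)_{k\ge k_0}$ form a corridor as in Lemma \ref{lem:class}. Take $k_0$ so large that the points of $F$ are determined at date $k_0$. Then, for $k_0\le k\le n$,
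\begin{equation}\label{eq:thin}
\text{every $\G_n$-measurable function agrees on $K_n$ with a $\G_k$-measurable one.}
\end{equation}
Let $\kappa$ be the exit time from $K$. On $K_k$ define
\[
\pi^j_{k,n}(t)=\rho^j_k\big[t\one_{K_n}+\bar u^j_\kappa\one_{K_n^c}\big],\qquad t\in[0,1],
\]
choosing versions which are non-decreasing and $1$-Lipschitz in $t$. Put $\pi_k=\pi_{k,k+1}$. By \eqref{eq:thin}, $\pi_{k,n}=\pi_k\circ\pi_{k+1,n}$ on $K_{k+1}$ for $k<n$.

A set of bounded random vectors which is closed in $L^1$ and stable under pasting is the set of measurable selections of a random closed set \cite[Theorem 3.1]{HU}. So we may regard $Z_k(h)$ and $Z^C_k(h)$ as random compact subsets of $[0,1]^N$, possibly empty. Write
\[
Z^\ell_k=Z_k(h_\ell),\qquad \hZ^\ell_k=Z^C_k(h_\ell).
\]
Call a sequence $(y_k)$, defined for large $k$, a \emph{thread} if $y_k=\pi_k(y_{k+1})$ and $y_k\ge a_k-\eta/4$. At $Q$-almost every point of $F$ the following statements hold.
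\begin{itemize}
\item[(D1)] $Z^\ell_k\subset\hZ^\ell_k$, and both sets decrease with $\ell$. Membership of $\hZ^\ell_k$ depends only on the coordinates in $C$. The set $\hZ^0_k$ is stable under increasing coordinates, hence connected, and contains a point with $i$-th coordinate $\beta^i_k$. Also, $\bar u_k\in Z^L_k$ and $Z^{L+1}_k=\emptyset$.
\item[(D2)] Let $\ell\le L$. If $u\in Z^\ell_{k+1}$ and $(p,v)$ is a solution at $\pi_k(u)$, then $v\in Z^\ell_k$, and $v\in Z^{\ell+1}_k$ if $q(p)\ge\delta$. The same holds for $\hZ$ and solutions for $C$.
\item[(D3)] $\pi_{k,n}(\alpha_n)\ge\alpha_k\ge a_k$. For $j\in C$, the sequence $\alpha^j_k$ converges and $\pi^j_{k,n}(t)\le t+\psi_k$, where $\psi_k=\max_{j\in C}\psi^j_k(K)\to0$. For $j\notin C$, $\pi^j_{k,n}(1)-\pi^j_{k,n}(0)\to0$ as $n\to\infty$.
\item[(D4)] If $\ell\le L$ and a thread satisfies $y_k\in\hZ^\ell_k$ for all large $k$, then $y_k\in Z^\ell_k$ for all large $k$.
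\end{itemize}
Statements (D1) and (D3) follow from the definitions, \eqref{eq:alpha}, \eqref{eq:cap} and Lemma \ref{lem:class}. If (D2) failed on a non-null subset of $K_{k+1}$, we could select a counterexample $(u,p,v)$ measurably. By \eqref{eq:thin} it could be taken $\G_k$-measurable. This would contradict Lemma \ref{lem:step}, applied to $u\one_{K_{k+1}}+\bar u_{k+1}\one_{K^c_{k+1}}$.

For (D4), fix $k$ and a rational $\eps>0$. Take $n$ so large that $\iota^j_k(K_n)\le\eps$ for $j\notin C$. Let $u\in\hZ^\ell_n$ satisfy $u^j=1$ for $j\notin C$, and $\pi_{m,n}(u)\ge a_m-\eta$ for $k\le m<n$. Apply the proof of Lemma \ref{lem:wait} with $\tau=n\wedge\kappa$. For $j\notin C$, the upper bound required on $K_n$ is trivial, and the lower bound \eqref{eq:low} loses at most $\iota^j_k(K_n)$. By the same selection argument, $\pi_{k,n}(u)\in Z_k(h_\ell+\eps)$ for all such $u$. Now take $u^j=y^j_n$ for $j\in C$. By (D3), this $u$ is admissible and $\pi_{k,n}(u)\to y_k$ as $n\to\infty$. Letting $\eps\to0$ proves (D4).

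We fix a point of $F$ at which (D1)--(D4) hold. The rest of the proof is deterministic, and all dates are taken sufficiently large.

\smallskip
\emph{Step 2: the induction statement.} Put
\[
R^j=\limsup_ka^j_k,\qquad d(u)=\min_{j\in C}(u^j-R^j),\qquad s=\eta/4 .
\]
We may assume that $a^j_k\le R^j+\eta/8$. Call $k$ a \emph{$j$-date} if $a^j_k\ge R^j-\eta/8$. There are infinitely many $j$-dates. By (D3),
\begin{equation}\label{eq:d}
d(\pi_{k,n}(u))\le d(u)+\psi_k .
\end{equation}
For $j\in C$ we have $\pi^j_{k,n}(t)\ge\alpha^j_k-(\alpha^j_n-t)^+$ and $\lim_k\alpha^j_k\ge R^j$. Using (D2) with $p=0$, we obtain the following transport property for large $k\le n$ and $\ell\le L$.
\begin{itemize}
\item[(T)] If $u\in\hZ^\ell_n$ and $d(u)\ge0$, then $\pi_{k,n}(u)\in\hZ^\ell_k$, and $\pi^j_{k,n}(u^j)\ge a^j_k-\eta/4$ for $j\in C$.
\end{itemize}
If $d(u_n)\ge0$, every subsequential limit of the sequences $(\pi_{k,n}(u_n))_k$ is a thread. Indeed, by (D3) its coordinates outside $C$ are at least those of $a_k$.

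Consider the following statement, for $0\le\ell\le L$.
\begin{itemize}
\item[$H(\ell)$:] There are an integer $\lambda\in[\ell,L]$ and threads $y,\tilde y$ such that $\limsup_kd(\tilde y_k)\le s$ and, for all large $k$, the following holds. We have $y_k\in Z^\lambda_k$, and the connected component $\Gamma_k$ of $y_k$ in $\hZ^\ell_k$ contains $\tilde y_k$ and is disjoint from $Z^{\lambda+1}_k$.
\end{itemize}
The statement $H(0)$ holds with $\lambda=L$. For $y$ take a limit of $(\pi_{k,n}(\bar u_n))_k$; it lies in $Z^L_k$ by (D2) and (D3). Next let $u^i=\min(1,R^i+s)$ and $u^j=1$ for $j\ne i$. Then $0\le d(u)\le s$, and $u\in\hZ^0_n$ for infinitely many $n$, by the definition of $\Pi^i$. For $\tilde y$ take a limit of $(\pi_{k,n}(u))_k$ along such $n$.

We shall show that $H(\ell)$ implies both $\ell<L$ and $H(\ell+1)$. This contradiction will prove the proposition.

Assume $H(\ell)$. By (D4), $\tilde y_k\in Z^\ell_k$. For $j\in C$, the inequalities $\tilde y^j_k\le\tilde y^j_n+\psi_k$ show that $\tilde y^j_k$ converges. For some $j\in C$ the limit is at most $R^j+s$. At large $j$-dates, (S1) and (D2) therefore give points
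\begin{equation}\label{eq:first}
v_k\in\Gamma_k\cap Z^{\ell+1}_k\quad\text{with}\quad\limsup d(v_k)\le s .
\end{equation}
In particular $\ell<\lambda\le L$. Moreover,
\begin{equation}\label{eq:strict}
y^j_k>a^j_k+\eta/2\quad\text{for all }j\in I,
\end{equation}
since otherwise (S1) would join $y_k$ to $Z^{\lambda+1}_k$ inside $\hZ^\ell_k$.

For $z\in\hZ^{\ell+1}_k$, let $e_k(z)$ be the minimum of $d$ on the component of $z$ in $\hZ^{\ell+1}_k$.

\smallskip
\emph{Step 3: continuation of equilibria.} Let $\ell+1\le\mu\le L$, let $u\in\Gamma_{k+1}\cap Z^\mu_{k+1}$, and put $w=\pi_k(u)$. We claim that one of the following holds:
\begin{itemize}
\item[(a)] $w\in\Gamma_k\cap Z^\mu_k$ and $w\ge a_k-\eta/4$;
\item[(b)] there is $v\in\Gamma_k\cap Z^{\mu+1}_k$ such that either $e_k(v)\le s$, or $v$ and $w$ lie in the same component of $\hZ^{\ell+1}_k$.
\end{itemize}
Let $\Lambda_1$ be the set of vectors which agree on $C$ with a point of $\pi_k(\Gamma_{k+1})$ and agree outside $C$ with $y_k$. Let $\Lambda_2$ be the set of vectors in $[0,1]^N$ which agree with $w$ on $C$. Then $\Lambda=\Lambda_1\cup\Lambda_2$ is compact and connected, and it contains $y_k$ and $w$.

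Let $\mathcal N$ be the compact set of pairs $(w',p)$ such that $w'\in\Lambda$ and $p$ is a Nash equilibrium at $w'$. Let $\mathcal N_0$ be the component of $(y_k,0)$ in $\mathcal N$. By (D2), the equilibrium pay-off maps $\mathcal N$ continuously into $\hZ^\ell_k$. So it maps $\mathcal N_0$ into $\Gamma_k$. By \eqref{eq:strict} and (S2), any equilibrium $p\ne0$ at $y_k$ has $q(p)>\delta$. Its pay-off lies in $Z^{\lambda+1}_k$, and hence $(y_k,p)\notin\mathcal N_0$.

Suppose that $\mathcal N_0$ has no point above $w$. In a compact space, a component can be separated from any disjoint compact set by a clopen set. So there is a clopen $\mathcal O\subset\mathcal N$ whose fibre is $\{0\}$ above $y_k$ and is empty above $w$. The equilibria at $w'$ are the fixed points of
\[
p\longmapsto\mathrm{proj}_{[0,1]^N}\big(p+U(p)-W(p,w')\big).
\]
By excision and homotopy invariance \cite{GD}, the fixed point index of the fibre of $\mathcal O$ is locally constant in $w'$. It is therefore constant on $\Lambda$. It equals $0$ at $w$. It equals $1$ at $y_k$, where the map is constant near $p=0$. This is a contradiction, so there is a point $(w,p)\in\mathcal N_0$. Let $v\in\Gamma_k$ be its pay-off.

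If $q(p)\le\delta$, then (S2) and (D2) give (a). Let $q(p)>\delta$, so that $v\in Z^{\mu+1}_k$. We use the boundary bumping theorem \cite[Chapter V]{Nadler}: in a compact connected metric space, each component of a proper closed subset meets the boundary of that subset. Thus the component of $(w,p)$ in $\mathcal N_0\cap\{q\ge\delta\}$ contains a point $(w',p')$ with $q(p')=\delta$. By (D2), its pay-off $v'$ lies in the same component of $\hZ^{\ell+1}_k$ as $v$.

Choose $j$ with $(p')^j>0$. If $j\in C$, then (S2) gives $(v')^j\le a^j_k+\delta\le R^j+s$, so $e_k(v)\le s$. If $j\notin C$, then (S2) and \eqref{eq:strict} exclude $w'\in\Lambda_1$. So $w'$ agrees with $w$ on $C$. The arc from $v'$ to $w'$ in (S2), followed by the segment from $w'$ to $w$, then lies in $\hZ^\mu_k\subset\hZ^{\ell+1}_k$. In both cases (b) holds.

\smallskip
\emph{Step 4: the next level.} Let $\mu\ge\ell+1$ be the largest integer for which there are dates $k_n\to\infty$ and points
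\[
z_n\in\Gamma_{k_n}\cap Z^\mu_{k_n}\quad\text{with}\quad s_n:=\max\big(s,e_{k_n}(z_n)\big)\to s .
\]
Such an integer exists by \eqref{eq:first}, and $\mu\le\lambda$. By maximality, there are $\eps\in(0,\eta/8)$ and $k_*$ such that
\begin{equation}\label{eq:max}
e_k(z)>s+\eps\quad\text{for all }k\ge k_*\text{ and }z\in\Gamma_k\cap Z^{\mu+1}_k .
\end{equation}
We may assume that $\psi_k\le\eps/2$ for $k\ge k_*$, and that $s_n\le s+\eps/2$. Put $w_{k,n}=\pi_{k,k_n}(z_n)$. We claim that, for $k_*\le k\le k_n$,
\begin{equation}\label{eq:reach}
e_k(w_{k,n})\le s+\eps\quad\text{whenever }w_{k,n}\in\hZ^{\ell+1}_k .
\end{equation}
If $d(z_n)\le s_n$, this follows from \eqref{eq:d}. If $d(z_n)>s_n$, let $\Sigma_n$ be the component of $z_n$ in $\hZ^{\ell+1}_{k_n}\cap\{d\ge s_n\}$. By boundary bumping it contains a point $\tilde z_n$ with $d(\tilde z_n)=s_n$. By (T), $\pi_{k,k_n}(\Sigma_n)$ is a connected subset of $\hZ^{\ell+1}_k$. Now \eqref{eq:reach} follows from \eqref{eq:d} applied to $\tilde z_n$.

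Apply Step 3 backwards from date $k_n$. Alternative (b) is excluded by \eqref{eq:max} and \eqref{eq:reach}. Hence
\begin{equation}\label{eq:idle}
w_{k,n}\in\Gamma_k\cap Z^\mu_k\quad\text{and}\quad w_{k,n}\ge a_k-\eta/4\qquad(k_*\le k<k_n).
\end{equation}
For large $n$ the case $d(z_n)\le s_n$ cannot occur. Indeed, suppose that $z^j_n\le R^j+s_n$ with $j\in C$, and take a $j$-date $k\in[k_*,k_n)$. Then $w^j_{k,n}\le R^j+s+\eps\le a^j_k+\eta/2$. By (S1) there is a point of $\Gamma_k\cap Z^{\mu+1}_k$ with $d\le s+\eps$, contrary to \eqref{eq:max}.

Pass to a subsequence along which, for every $k\ge k_*$, we have $w_{k,n}\to y'_k$ and $\pi_{k,k_n}(\tilde z_n)\to\tilde y'_k$, and the sets $\pi_{k,k_n}(\Sigma_n)$ converge in the Hausdorff metric. Then $y'$ and $\tilde y'$ are threads. We have $y'_k\in\Gamma_k\cap Z^\mu_k$ by \eqref{eq:idle}, and $d(\tilde y'_k)\le s+\psi_k$. A Hausdorff limit of compact connected sets is connected, so the component of $y'_k$ in $\hZ^{\ell+1}_k$ contains $\tilde y'_k$. This component lies in $\Gamma_k$, and by \eqref{eq:max} it is disjoint from $Z^{\mu+1}_k$. Thus $H(\ell+1)$ holds, with $\mu$ in place of $\lambda$.
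\end{proof}

Fix finite partitions $\mathcal P_n\subset\G_n$ of $\Omega$, each refining the previous one, which together separate points. Proposition \ref{prop:thin} allows us to use their cells as a lottery.

\begin{lemma}\label{lem:lottery}
Let events $K_n\in\G_n$ decrease to a set which is contained in $\Pi^j$ up to a $j$-polar set. Then, for each $k$,
\[
\max_{A\in\mathcal P_n}\iota^j_k(A\cap K_n)\to0\quad\text{a.s. as }n\to\infty .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:rho}(c), it suffices to show for each integer $t\ge1$ that the non-decreasing sequence $\min_{A\in\mathcal P_n}\rho^j_k[-t\one_{A\cap K_n}]$ tends to $0$. Suppose that it stays below $-\eps<0$ on a non-null event $H\in\G_k$. On $H$, K\"onig's lemma gives decreasing cells $A_n\in\mathcal P_n$ at each of which the value is at most $-\eps$. We choose them $\G_k$-measurably, by always taking the first cell which has such descendants in all generations.

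For large $n$, put $K'_n=\{\omega\in H\cap K_n:\ \omega\in A_n(\omega)\}$. By locality and Lemma \ref{lem:rho}(d), $\rho^j_k[-t\one_{K'_\infty}]\le-\eps$ on $H$. A nearly optimal model then defines a $j$-prior which charges $K'_\infty$. But $K'_\infty$ is thin, because two of its points which agree up to date $k$ lie in the same cell of every $\mathcal P_n$. This contradicts Proposition \ref{prop:thin}.
\end{proof}

\subsection{Existence of an equilibrium}

We now show that, on trajectories which remain in the events $B_k$, never stopping is acceptable to every agent.

\begin{proposition}\label{prop:main}
For each agent $i$, the following set is $i$-polar:
\[
\{B_k\text{ occurs for all large }k\}\cap\Big\{\liminf_k\alpha^i_k>\xi^i+\eta\Big\}.
\]
\end{proposition}

\begin{proof}
Suppose that an $i$-prior $Q$ charges this set. Take a corridor $K$, with $K_\infty$ inside it, and a set $C$ as in Lemma \ref{lem:class}. Let $\gamma=\eta/(8L+16)$.

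For $j\in C$, the sequence $\alpha^j_k$ converges and $\alpha^j_k-a^j_k\ge0$ along the corridor. Approximate $\liminf_k(\alpha^j_k-a^j_k)$ from below by a constant $t^j\ge0$ on a set of positive probability, and put $f^j_k=\alpha^j_k-t^j$. By (K1) and (K2), we can shrink $K$ and find constants $b^j,z^j$ such that, for every $j\in C$:
\begin{itemize}
\item $a^j_k\le f^j_k$ and $b^j\le f^j_k\le b^j+\gamma$ on $K_k$;
\item the events $\{a^j_k\ge f^j_k-\gamma\}$ are regular;
\item $z^j\le\xi^j\le z^j+\gamma$ on $K_\infty$.
\end{itemize}
For $j\notin C$ put $f^j=\alpha^j$. By \eqref{eq:alpha},
\begin{equation}\label{eq:f}
f_k\le\bar u_k,\qquad\text{and}\qquad a_k\le f_k\le\rho_k[f_{k+1}]\quad\text{on }K_k .
\end{equation}
Let $\gamma_\ell=(4\ell+2)\gamma$. We prove the following statement for $\ell=0,\dots,L$.
\begin{itemize}
\item[$G(\ell)$:] There are $j\in C$, frequent events $F_k\subset K_k$ and vectors $u_k$ such that, on $F_k$,
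\[
u_k\in Z_k(h_\ell),\qquad u_k\ge f_k-\eta/4,\qquad u^j_k\le f^j_k+\gamma_\ell .
\]
\end{itemize}

\emph{Step 1: $G(0)$ holds.} Let $\kappa$ be the exit time from $K$, and put $Y=\bar u_\kappa$ on $\{\kappa<\infty\}$. On $K_\infty$, put $Y^j=\max(\xi^j,b^j)$ for $j\in C$ and $Y^j=\xi^j$ for $j\notin C$. Recall that $K_\infty$ is $j$-polar for $j\notin C$. By Lemma \ref{lem:rho}(b), $u_k:=\rho_k[Y]\ge f_k-\gamma$ on $K_k$. By Lemma \ref{lem:wait}, $u_k\in Z_k(h_0)$ on $K_k$.

Suppose that $Y=\xi$ on $K_\infty$. Then Lemma \ref{lem:wait} gives $u_{k+1}\in Z_{k+1}(g)$ on $K_k$. By \eqref{eq:dead} and \eqref{eq:cap},
\[
\alpha^i_k\le u^i_k\le z^i+\gamma+\psi^i_k(K)\quad\text{on }K_k .
\]
This contradicts $\liminf\alpha^i_k>\xi^i+\eta$. So, for some $j\in C$, we have $\xi^j<b^j$ at a point of $K_\infty$. Then $Y^j\le b^j+\gamma$ throughout $K_\infty$, and $G(0)$ follows from \eqref{eq:cap}.

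\smallskip
\emph{Step 2: one agent stops with small probability.} Assume $G(\ell)$, and take a sub-corridor $K'$ on which the events $F_k$ are regular. Given $k$, let $\sigma$ be the first date $m>k$ at which $F_m$ occurs or $K'_m$ fails. Put $Y=\bar u_\sigma$ if the corridor has been left at $\sigma$, and $Y=u_\sigma$ otherwise.

By \eqref{eq:f} and Lemmas \ref{lem:rho}(b) and \ref{lem:wait}, on $K'_k$ we have $\rho_{k+1}[Y]\in Z_{k+1}(h_\ell)$ and $w:=\rho_k[Y]\ge f_k-\eta/4$. The events
\[
F'_k=K'_k\cap\{\psi^j_k(K')\le\gamma\}\cap\{a^j_k\ge f^j_k-\gamma\}
\]
are frequent. On them, \eqref{eq:cap} gives $w^j\le f^j_k+\gamma_\ell+2\gamma\le a^j_k+\eta/2$. By (S1) and Lemma \ref{lem:step}, there is $v_k$ such that, on $F'_k$,
\begin{equation}\label{eq:v}
v_k\in Z_k(h_{\ell+1}),\qquad v_k\ge f_k-\eta/2,\qquad v^j_k\le f^j_k+\gamma_\ell+2\gamma .
\end{equation}
If $\ell=L$, this contradicts $F'_k\subset B_k$. It remains to deduce $G(\ell+1)$ from \eqref{eq:v} when $\ell<L$.

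\smallskip
\emph{Step 3: a lottery restores the lower bound.} After passing to smaller frequent events, the set
\[
\Delta=\{l\in I:\ v^l_k<f^l_k-\eta/4\}
\]
is the same on all the $F'_k$. Take a sub-corridor $K''$ on which these events are regular. For $l\in\Delta\cap C$, along $K''_\infty$ we have $\liminf\beta^l_k\le b^l+\gamma$ and $\limsup a^l_k\ge b^l-\gamma$. This holds outside null sets of the $\G_k$, which are polar. So $K''_\infty\subset\Pi^l$ up to an $l$-polar set.

For each $k$, Lemmas \ref{lem:class}(b) and \ref{lem:lottery} provide $n>k$ with two properties. First, $\iota^l_k(K''_n)\le\eta/4$ for $l\notin C$. Second, outside a $\G_k$-event of $Q$-probability at most $2^{-k}$,
\begin{equation}\label{eq:small}
\iota^l_k(A\cap K''_n)\le\eta/4\qquad\text{for all }A\in\mathcal P_n\text{ and }l\in\Delta\cap C .
\end{equation}
Let $\sigma$ be the first date $m>k$ at which either $K''_m$ fails, or $m\ge n$ and $F'_m$ occurs. Enumerate the cells of $\mathcal P_n$. For $r=0,\dots,|\mathcal P_n|$, put $Y_r=\bar u_\sigma$ if the corridor has been left at $\sigma$ or if $\omega$ lies in one of the first $r$ cells. Put $Y_r=v_\sigma$ otherwise. As in Step 2,
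\[
w_r:=\rho_k[Y_r]\in Z_k(h_{\ell+1})\quad\text{on }K''_k .
\]
For the last value of $r$ we have $Y_r=\bar u_\sigma$, and so $w_r\ge f_k$. For every $r$, we have $w^l_r\ge f^l_k-\eta/4$ if $l\notin\Delta$, by Lemma \ref{lem:rho}(b). The same holds if $l\notin C$, because $Y_r=\bar u_\sigma$ outside $K''_n$.

Let $r$ be the first index with $w_r\ge f_k-\eta/4$. It is $\G_k$-measurable, so $w_r\in Z_k(h_{\ell+1})$ on $K''_k$. If $r=0$, then \eqref{eq:cap} and \eqref{eq:v} give
\[
w^j_r\le f^j_k+\gamma_\ell+3\gamma+\psi^j_k(K'').
\]
If $r>0$, then $w^l_{r-1}<f^l_k-\eta/4$ for some $l\in\Delta\cap C$, and \eqref{eq:small} gives $w^l_r\le f^l_k$. By Lemma \ref{lem:class}(a) and the Borel--Cantelli lemma, $Q$-a.s.\ on $K''_\infty$ we have $\min_{l\in C}(w^l_r-f^l_k)\le\gamma_{\ell+1}$ for all large $k$. Some agent in $C$ attains this minimum frequently. This proves $G(\ell+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
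Under the standing hypothesis, fix $k$ and let $\tau$ be the first date $m\ge k$ at which $B_m$ fails. Put $Y=\bar u_\tau$ on $\{\tau<\infty\}$ and $Y=\xi$ on $\{\tau=\infty\}$. By \eqref{eq:alpha}, Proposition \ref{prop:main} and Lemma \ref{lem:rho}(b),
\[
\rho_m[Y]\ge\alpha_m-\eta\ge a_m-\eta\quad\text{on }\{k\le m<\tau\}.
\]
On $\{\tau=m\}$ we have $Y\in Z_m((1-\delta)g)$. Lemma \ref{lem:wait} therefore gives $\rho_k[Y]\in Z_k((1-\delta)g)$. So the standing hypothesis for $g$ implies the same hypothesis for $(1-\delta)g$.

The hypothesis holds for $g=1$. By iteration, $Z_0(\eta)\ne\emptyset$. Taking $\eps=\eta$ in \eqref{eq:Z}, we obtain a $5\eta$-Nash equilibrium. Since $\eta\in(0,1)$ was arbitrary, the theorem follows.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:rho}]
(a) The sets $\mathcal D_m$ are stable under pasting along countable $\G_m$-partitions. So each essential infimum over pairs or over models is attained up to any given $\eps>0$. In particular, some model has $c_m\le\eps2^{-m}$ for all $m$. Hence the penalties after a stopping time at which $Y$ is known can be omitted in \eqref{eq:ext}. This shows that \eqref{eq:ext} extends the given operators. Locality and (i)--(iii) are immediate. Next,
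\[
\E^M_k\Big[Y+\sum_{m\ge k}c_m\Big]=c_k+\E\Big[D_k\,\E^M_{k+1}\Big[Y+\sum_{m>k}c_m\Big]\,\Big|\,\G_k\Big],
\]
and $(D_k,c_k)$ can be chosen independently of the rest of the model. This gives $\rho_k=\rho_k\circ\rho_{k+1}$. The same computation, after integrating the coins of date $k$, gives \eqref{eq:dpp}.

(b) Suppose not. Then there are a model $M$ and a non-null $\G_m$-event $H\subset\{m\le\tau\}$ on which $\E^M_m[Y+\sum_{l\ge m}c_l]<f_m$. They define a prior $Q$. Under $Q$, the process
\[
f_{n\wedge\tau}+\sum_{m\le l<n\wedge\tau}c_l,\qquad n\ge m,
\]
is a submartingale dominated by an integrable variable. It converges almost surely and in $L^1$. So $\E^Qf_m\le\E^Q[Y+\sum_{l\ge m}c_l]$, a contradiction.

(c) Let $0\le Y,Y'\le1$ agree outside $A$. Then $Y'\ge(1-\frac1t)Y+\frac1t(-t\one_A)$. By concavity, $\rho_k[Y']\ge\rho_k[Y]-\frac1t+\frac1t\rho_k[-t\one_A]$. The same holds with $Y$ and $Y'$ exchanged.

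(d) Let $\chi_m=\lim_n\rho_m[-t\one_{K_n}]$. By (iv), $\chi_m=\rho_m[\chi_{m+1}]$. Also $\chi_n\ge-t\one_{K_n}$. Choose a model with
\[
\E[D_m\chi_{m+1}\mid\G_m]+c_m\le\chi_m+\eps2^{-m}\quad\text{for all }m .
\]
Then $\E^M_k[-t\one_{K_n}+\sum_{k\le m<n}c_m]\le\chi_k+2\eps$. By monotone convergence, $\rho_k[-t\one_{K_\infty}]\le\chi_k+2\eps$. The inequality $\rho_k[-t\one_{K_\infty}]\ge\chi_k$ follows from monotonicity.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Blackwell} \emph{Approximate equilibria in multiplayer Blackwell games}, preprint, arXiv:2612.40161.

\bibitem{Cardozo} M. Cardozo, \emph{Subgame perfect equilibria in finite quitting games}, preprint (2026), arXiv:2612.27767.

\bibitem{DS} K. Detlefsen and G. Scandolo, \emph{Conditional and dynamic convex risk measures}, Finance Stoch. 9 (2005), 539--561.

\bibitem{Dynkin} E. B. Dynkin, \emph{Game variant of a problem on optimal stopping}, Soviet Math. Dokl. 10 (1969), 270--274.

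\bibitem{ES} L. G. Epstein and M. Schneider, \emph{Recursive multiple-priors}, J. Econom. Theory 113 (2003), 1--31.

\bibitem{Flesch} J. Flesch, J. Kuipers, A. Mashiah-Yaakovi, G. Schoenmakers, E. Solan and K. Vrieze, \emph{Perfect-information games with lower-semicontinuous payoffs}, Math. Oper. Res. 35 (2010), 742--755.

\bibitem{GD} A. Granas and J. Dugundji, \emph{Fixed Point Theory}, Springer, 2003.

\bibitem{GQ} M. Grigorova and M.-C. Quenez, \emph{Optimal stopping and a non-zero-sum Dynkin game in discrete time with risk measures induced by BSDEs}, Stochastics 89 (2017), 259--279.

\bibitem{GQY} M. Grigorova, M.-C. Quenez and P. Yuan, \emph{Non-linear non-zero-sum Dynkin games with Bermudan strategies}, J. Optim. Theory Appl. 206 (2025); arXiv:2311.01086.

\bibitem{HHM} S. Hamad\`ene, M. Hassani and M.-A. Morlais, \emph{$\eps$-Nash equilibria of a multi-player nonzero-sum Dynkin game in discrete time}, arXiv:2201.03562.

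\bibitem{HZ} S. Hamad\`ene and J. Zhang, \emph{The continuous time nonzero-sum Dynkin game problem and application in game options}, SIAM J. Control Optim. 48 (2010), 3659--3669.

\bibitem{HU} F. Hiai and H. Umegaki, \emph{Integrals, conditional expectations, and martingales of multivalued functions}, J. Multivariate Anal. 7 (1977), 149--182.

\bibitem{KK} K. Kentia and C. K\"uhn, \emph{Nash equilibria for game contingent claims with utility-based hedging}, SIAM J. Control Optim. 56 (2018), 3948--3972.

\bibitem{Nadler} S. B. Nadler, \emph{Continuum Theory: An Introduction}, Marcel Dekker, 1992.

\bibitem{RSV} D. Rosenberg, E. Solan and N. Vieille, \emph{Stopping games with randomized strategies}, Probab. Theory Related Fields 119 (2001), 433--451.

\bibitem{SS} E. Shmaya and E. Solan, \emph{Two-player nonzero-sum stopping games in discrete time}, Ann. Probab. 32 (2004), 2733--2764.

\bibitem{SST} R. S. Simon, E. Solan and G. Tomkowicz, \emph{Multiplayer stopping games with a conditionally atomless filtration}, preprint (2026), arXiv:2611.07184.

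\bibitem{SolSol} E. Solan and O. N. Solan, \emph{Quitting games and linear complementarity problems}, Math. Oper. Res. 45 (2020), 434--454.

\bibitem{SV} E. Solan and N. Vieille, \emph{Quitting games}, Math. Oper. Res. 26 (2001), 265--285.

\end{thebibliography}

\end{document}
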